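# Does the shape of the cookies matter? Minimal reduced orders for optimal control with time-varying conductivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a reduced order model must be to solve the optimal control problem for the two-dimensional cookie baking benchmark to accuracy $\varepsilon$, for all targets in the unit ball and all time dependences of the conductivities. The cookies are congruent, smooth and star-shaped. For constant conductivities of bounded contrast, an order polylogarithmic in $1/\varepsilon$ suffices for every shape. Under time variation the shape becomes decisive. For analytic shapes and bounded contrast, one Galerkin model of order $O(\log^3(1/\varepsilon))$ serves all measurable conductivity schedules. For the circular cookies of the benchmark, this order is optimal among linear reduced models that depend on time only through the current conductivities. For a generic $C^\infty$ shape, the minimal order of such models obeys no polylogarithmic bound. If the contrast is unbounded, the adjoint states for analytic shapes remain compressible at the same rate, but no parameter-separable model of finite order gets below a fixed error.

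## 1 Introduction

Reduced order models make it affordable to solve an optimal control problem for many values of a parameter. Kleikamp and Renelt [1] treat time-varying linear-quadratic problems in two stages. They reduce the optimal final time adjoint states, following [2], and they also reduce the primal and adjoint dynamics. Their test case is the cookie baking benchmark [3], a heat equation with four circular inclusions, in which they let the background conductivity follow a fixed quadratic profile in time. The final time adjoint states need only four basis vectors, because there are four outputs. The spaces for the dynamics have dimensions between 148 and 505, and no a priori bound for them is given. Since parameter-separable models accept any time profile online, it is natural to treat the profile itself as the parameter. How large must the reduced dynamics then be, and does it matter that the cookies are round?

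For finitely many affine parameters, holomorphy yields stretched exponential decay of the Kolmogorov widths regardless of the geometry [4, 5]. For stationary problems with disjoint inclusions, such rates hold even for Galerkin models and independently of the contrast [6]. For parameter functions, the general result of [7] gives only algebraic rates on a ball of $C^r$, and none on the non-compact set of measurable profiles. Optimal spaces for one given time-dependent coefficient are constructed in [8]. For switched systems, error bounds valid for all switching signals are available [9, 10], but they do not determine how the order grows with the accuracy. The widths of the final time adjoint states are studied in [11] for moving targets. We are not aware of a sharp reduced order for a heat conduction problem with arbitrary conductivity schedules.

Our first two results concern bounded contrast. The table shows the minimal order for accuracy $\varepsilon$, within the class of linear models defined in Section 2.2.

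| Shape | Constant conductivities | Time-varying conductivities |
|---|---|---|
| disc | $O(\log^2\frac1\varepsilon)$ | $\Theta(\log^3\frac1\varepsilon)$ |
| analytic | $O(\log^3\frac1\varepsilon)$ | $O(\log^3\frac1\varepsilon)$ |
| generic $C^\infty$ | $O(\log^6\frac1\varepsilon)$ | $O(\varepsilon^{-\alpha})$ for all $\alpha>0$, but not $O(\log^m\frac1\varepsilon)$ for any $m$ |

Thus we determine the sharp order for the benchmark, and we show that arbitrarily small smooth deformations of the cookies destroy stretched exponential convergence. Both lower bounds hold even if only the background conductivity varies, as in [1], and stays close to a constant in $C^r$. Our third result is that contrast-independent reduction by parameter-separable models is impossible under time variation, although the widths are bounded independently of the contrast.

The upper bound combines geometric boundary layer meshes from $hp$-approximation [12], interior analyticity for coefficients measurable in time [13], the parameter trick [14, 15] and a perturbation argument of Meyers type [16]. The lower bounds start from the classical fact that the order of a linear model bounds the rank of its Hankel matrices [17]; see [18] for the relation to widths. The new ingredient is the construction of Hankel matrices of large numerical rank from short conductivity pulses, which create boundary layers and detect fine ripples of the interface.

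Section 2 introduces the control problem and the reduced models. Section 3 contains the upper bounds and Section 4 the lower bounds. Unbounded contrast is treated in Section 5, and Section 6 discusses open questions. Two proofs are deferred to the appendices.

## 2 Time-varying cookie baking problem and reduced order models

We first describe the control problem, without discretizing it. Afterwards we specify the reduced models and relate their accuracy to a single vector-valued function.

### 2.1 Control system and optimal final time adjoint states

Let $\Omega=(0,1)^2$ have left edge $\Gamma_{\rm in}$ and right edge $\Gamma_D$. Put $X=L^2(\Omega)$, with norm $\|\cdot\|$, and $V=\{v\in H^1(\Omega):v|_{\Gamma_D}=0\}$. A *shape* is an element of
$$\mathcal S=\{f\in C^\infty(\mathbb R/2\pi\mathbb Z):0<f<0.2\},$$
which is a Baire space in the $C^\infty$ topology. It defines the cookies
$$\Omega_i=\{\xi^{(i)}+\rho(\cos\phi,\sin\phi):0\le\rho<f(\phi)\},\qquad i=1,\dots,4,$$
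with centers $(0.3,0.3)$, $(0.7,0.3)$, $(0.7,0.7)$ and $(0.3,0.7)$. The benchmark has $f\equiv0.1$. We denote the background by $\Omega_0$, the union of the cookie boundaries by $\Gamma$, and the unit normal pointing into $\Omega_0$ by $\mathbf n$. Define
$$\langle A_jv,w\rangle=\int_{\Omega_j}\nabla v\cdot\nabla w,\quad A(\vartheta)=\sum_{j=0}^4\vartheta_jA_j,\quad\langle B,w\rangle=\int_{\Gamma_{\rm in}}w,\quad c_i=\frac{1_{\Omega_i}}{|\Omega_i|}.$$
For a *schedule* $\theta:[0,1]\to(0,\infty)^5$, a target $y^{\rm tar}\in\mathbb R^4$ and a fixed $R>0$, we minimize
$$\frac12\sum_{i=1}^4\big(\langle x(1),c_i\rangle-y_i^{\rm tar}\big)^2+\frac R2\|u\|_{L^2}^2\quad\text{subject to}\quad\dot x+A(\theta(t))x=Bu,\quad x(0)=0.$$
For $K\ge2$, $r\in\mathbb N$ and $0<\delta\le1/2$, we use the following sets of schedules:

- $\mathcal P_K$ contains all measurable $\theta$ with values in $[1/K,K]^5$, and $\mathcal P_\infty=\bigcup_K\mathcal P_K$.
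- $\mathcal P_K^{\rm const}$ contains the constant elements of $\mathcal P_K$.
- $\mathcal P^{r,\delta}\subset\mathcal P_2$ contains all $\theta=(q,1,1,1,1)$ with $q\in C^\infty$ and $\|q-1\|_{C^r}\le\delta$.

The schedules in [1] belong to $\mathcal P_{100}$.

Let $\varphi_i$ solve $-\dot\varphi_i+A(\theta(t))\varphi_i=0$ with $\varphi_i(1)=c_i$, and put $g_i(t)=\langle B,\varphi_i(t)\rangle$. By the maximum principle, $\varphi_i$ and $g_i$ take values in $[0,1/|\Omega_i|]$. Testing the state equation gives
$$\langle x(t),\varphi_i(t)\rangle=\int_0^tu\,g_i.\tag{1}$$
Hence the optimal final time adjoint state is $\sum_iy_ic_i$ and the optimal control is $u^*$, where
$$y=-(I+W)^{-1}y^{\rm tar},\qquad u^*=-R^{-1}g^\top y,\qquad W=R^{-1}\int_0^1gg^\top.\tag{2}$$

We extend functions to the torus $\mathbb T=\mathbb R/4\mathbb Z\times\mathbb R/2\mathbb Z$ by odd reflection across $\Gamma_D$ and even reflection across the other edges. The conductivity $\sigma=\sum_j\theta_j1_{\Omega_j}$ is reflected evenly. Solutions of the homogeneous equation then become solutions on $\mathbb T$. In particular, with $\mathbf 1=(1,\dots,1)$, the operator $S_\tau=e^{-\tau A(\mathbf 1)}$ is convolution with $G_\tau(\xi)=(4\pi\tau)^{-1}e^{-|\xi|^2/(4\tau)}$.

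### 2.2 Linear reduced order models

A *linear reduced model of order $k$* consists of vectors $\hat b,\hat c_1,\dots,\hat c_4\in\mathbb R^k$, a continuous map $\hat A:(0,\infty)^5\to\mathbb R^{k\times k}$ and an arbitrary rule $(\theta,y^{\rm tar})\mapsto\hat y\in\mathbb R^4$. It returns the final time adjoint $\sum_i\hat y_ic_i$ and the control $\hat u=-R^{-1}\hat g^\top\hat y$, where
$$-\dot{\hat\varphi}_i+\hat A(\theta(t))\hat\varphi_i=0,\qquad\hat\varphi_i(1)=\hat c_i,\qquad\hat g_i=\hat b^\top\hat\varphi_i.$$
The model is *parameter-separable* if $\hat A$ is affine. It has *accuracy $\varepsilon$ on $\mathcal P$* if
$$|y-\hat y|+\|u^*-\hat u\|_{L^2}\le\varepsilon\qquad\text{for all }\theta\in\mathcal P\text{ and }|y^{\rm tar}|\le1.$$
We write $k(\varepsilon;f,\mathcal P)$ for the smallest order of such a model.

The fully reduced models of [1], with the control recovered from the reduced adjoint equation, are of this form. Their order is $k=k_{\rm ad}$, whatever the test spaces and the primal space are.

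By a *Galerkin model* we mean the special case in which all trial and test spaces equal one space $\mathcal V\subset V$, and the final time adjoint is sought in $\operatorname{span}\{c_i\}$. The least squares residual of [1] then vanishes, and $\hat y$ is given by (2) with $\hat g$ in place of $g$.

**Lemma 1** (Accuracy in terms of the function $g$). *There are $C,\varepsilon_1>0$, depending only on $R$ and a lower bound for $|\Omega_1|$, such that the following holds for $\varepsilon\le\varepsilon_1$. A model of accuracy $\varepsilon$ on $\mathcal P$ satisfies $\|g-\hat g\|_{L^2}\le C\varepsilon$ on $\mathcal P$. A Galerkin model with $\|g-\hat g\|_{L^2}\le\varepsilon$ on $\mathcal P$ has accuracy $C\varepsilon$.*

*Proof.* Let the columns of $Y$ and $\hat Y$ be the vectors $y$ and $\hat y$ for the four unit targets. Since $Y^{-1}=-(I+W)$ is bounded and $\hat Y=Y+O(\varepsilon)$, the matrix $\hat Y^{-1}$ is bounded. The first claim follows from
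$$\hat g^\top-g^\top=\big(\hat g^\top\hat Y-g^\top Y+g^\top(Y-\hat Y)\big)\hat Y^{-1}.$$
The second follows from (2), since $W$ and its reduced counterpart are positive semidefinite. ∎

## 3 Reduced spaces for all conductivity schedules

In this section we construct a space that approximates all adjoint states in $X$, and then convert it into a Galerkin space. No training set is involved.

### 3.1 Compression of the adjoint states

**Lemma 2** (Contrast-independent approximation). *Let $f\in\mathcal S$. For all $L,M\in\mathbb N$ there is a space $Z\subset X$ with $\dim Z\le CML^2$ and*
$$\operatorname{dist}(\varphi_i(t),Z)\le Ce^{-cL}+\eta_M\qquad\text{for all }\theta\in\mathcal P_\infty,\ t\in[0,1],\ i=1,\dots,4.$$
*Here $\eta_M=O(M^{-m})$ for every $m$, and $\eta_M\le Ce^{-cM}$ if $f$ is real analytic. The constants depend only on $f$ and $m$.*

*Proof.* We reverse time and consider the solution $v$ with initial value $c_i$.

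*Step 1: Interior regularity.* Suppose that the disc of radius $\rho$ about $\xi$ meets no interface on $\mathbb T$. In this disc, $v$ solves the standard heat equation in the time variable $\int_0^t\theta_j$, for some $j$. Its initial value is constant there, so it extends by that constant to a bounded solution for all negative times. Applying the interior gradient estimate on $|\alpha|$ nested cylinders gives
$$|\partial^\alpha v(t,\xi)|\le C(C/\rho)^{|\alpha|}|\alpha|!,\tag{3}$$
uniformly in $\theta$ and $t$.

*Step 2: Tangential regularity.* Let $\gamma(s)$ parametrize a cookie boundary by arclength, with curvature $\varkappa$. We give the point $\gamma(s)+\rho\mathbf n(s)$ the coordinates $(s,\nu)$, where $\nu=\rho+\varkappa(s)\rho^2/2$. They are valid on a strip $|\nu|<2\nu_0$, and the area element is $ds\,d\nu$.

Choose $\chi\in C_c^\infty(-2\nu_0,2\nu_0)$ equal to one on $[-\nu_0,\nu_0]$. The map $\Phi_\zeta(s,\nu)=(s+\zeta\chi(\nu),\nu)$, extended by the identity, preserves area and every $\Omega_j$. Hence $v\circ\Phi_\zeta$ is the solution $v_Q$ of
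$$\dot v_Q=\nabla\cdot(\sigma Q\nabla v_Q),\qquad v_Q(0)=c_i,$$
for $Q=Q_\zeta=(D\Phi_\zeta)^{-1}(D\Phi_\zeta)^{-\top}$.

This problem is coercive for every complex matrix field with $\|Q-I\|_{L^\infty}<1$. On that ball, $Q\mapsto v_Q(t)\in X$ is holomorphic, and the energy estimate bounds it by $\|c_i\|$ for every schedule. The map $\zeta\mapsto Q_\zeta\in L^\infty$ is smooth, and it is analytic if $f$ is. Cauchy's estimates and the chain rule at $\zeta=0$ therefore give
$$\|\partial_s^mv(t)\|_{L^2(|\nu|<\nu_0)}\le C_m,$$
with $C_m=C^{m+1}m!$ in the analytic case. Truncating the Fourier series in $s$ at degree $M$ thus causes an error $\eta_M$ as stated.

*Step 3: The space.* The strip $|\nu|<e^{-L}$ contributes $O(e^{-L/2})$ to the norm of $v(t)$. By (3), for fixed $s$ the function $v(t,s,\cdot)$ is holomorphic and bounded on a disc of radius $c|\nu|$ about each $\nu\ne0$. Divide $e^{-L}\le|\nu|\le\nu_0$ geometrically into $O(L)$ intervals on which the Taylor polynomials of degree $L$ have error $O(2^{-L})$. Then truncate their Fourier series, which is a contraction in $L^2$. This uses $O(ML^2)$ functions. Outside the strips, (3) allows polynomials of degree $L$ on a fixed partition, which adds $O(L^2)$ functions. ∎

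### 3.2 Accuracy of the Galerkin projection

Approximation in $X$ alone does not control the Galerkin error. This is where the bound on the contrast enters.

**Lemma 3** (From approximation in $X$ to a Galerkin model). *For $f\in\mathcal S$ and $K\ge2$ there are $C,\beta>0$ with the following property. Let $\mathcal P\subset\mathcal P_K$, let $\eta>0$ be sufficiently small, and suppose that $\int_0^1\operatorname{dist}(\varphi_i(t),Z)^2dt\le\eta^2$ for all $\theta\in\mathcal P$ and all $i$. Then some Galerkin model of order at most $\dim Z$ has accuracy $C\eta^\beta$ on $\mathcal P$.*

*Proof.* Let $v$ be as before, and put $a=1-\sigma/K\in[0,1-K^{-2}]$. Duhamel's formula reads
$$\nabla v=\nabla S_{Kt}c_i+\mathcal T(a\nabla v).$$
On the Fourier mode $\omega$, the operator $\mathcal T$ is convolution in time with $K\omega\omega^\top e^{-K|\omega|^2t}$. Hence it has norm at most one on every space $L^2(0,1;H^s(\mathbb T))$.

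Indicator functions of smooth domains are multipliers on $H^{1/4}$ [19]. By interpolation with $L^2$, there is $\beta\in(0,1/8)$ such that multiplication by $a(t)$ has norm uniformly less than one on $H^{2\beta}$. Since $c_i\in H^{2\beta}$, the Neumann series gives $\|\nabla v\|_{L^2(H^{2\beta})}\le C$.

Let $E$ be the spectral projection of $A(\mathbf 1)$ for the eigenvalues at most $1/\eta$. Put $\mathcal V=EZ$, and let $P$ be the $X$-orthogonal projection onto $\mathcal V$. In the decomposition
$$v-Pv=(I-E)v+(I-P)Ev,$$
the last term lies in the range of $E$ and has norm at most $\eta$ in $L^2(X)$. Therefore $\|v-Pv\|_{L^2(V)}\le C(\eta^\beta+\eta^{1/2})$.

If $\hat v$ is the Galerkin solution, then $e=Pv-\hat v$ satisfies $e(0)=0$ and
$$\tfrac12\tfrac d{dt}\|e\|^2+\langle A(\theta)e,e\rangle=\langle A(\theta)(Pv-v),e\rangle.$$
Thus $\|v-\hat v\|_{L^2(V)}\le C\eta^\beta$. The trace theorem and Lemma 1 complete the proof. ∎

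**Theorem 1** (Upper bounds for measurable schedules). *Let $f\in\mathcal S$ and $K\ge2$. As $\varepsilon\to0$, we have $k(\varepsilon;f,\mathcal P_K)=O(\varepsilon^{-\alpha})$ for every $\alpha>0$. If $f$ is real analytic, then*
$$k(\varepsilon;f,\mathcal P_K)=O\big(\log^3(1/\varepsilon)\big).$$
*Both bounds are achieved by Galerkin models.*

*Proof.* Combine Lemmas 2 and 3. In the analytic case take $M=L$. In the smooth case take $L$ proportional to $m\log M$, with $m$ arbitrarily large. ∎

For comparison we record the time-invariant case. Its first part is the usual holomorphy argument [4].

**Lemma 4** (Constant conductivities). *For every $f\in\mathcal S$ and $K\ge2$, Galerkin models achieve $k(\varepsilon;f,\mathcal P_K^{\rm const})=O(\log^6(1/\varepsilon))$. For $f\equiv0.1$ they achieve $O(\log^2(1/\varepsilon))$.*

*Proof.* See Appendix B. ∎

## 4 Lower bounds for linear reduced order models

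We now fix $r$ and $\delta$ and abbreviate $k(\varepsilon)=k(\varepsilon;f,\mathcal P^{r,\delta})$. All objects in this section may depend on an integer $L\to\infty$, and statements are meant for large $L$. This includes the shape, which is assumed to converge in $C^3$ to an element of $\mathcal S$.

A quantity is *moderate* if it is bounded by $e^{CL}$, with $C$ independent of $L$ and of all running indices. A square matrix is *moderately invertible* if its inverse has moderate norm. Matrix sizes are at most polynomial in $L$. We allow complex coefficients and extend $\langle\cdot,\cdot\rangle$ bilinearly.

### 4.1 Probing the system with conductivity pulses

A *probe* is a finite linear combination, with moderate sum of absolute coefficients, of functions
$$S_{\tau_p}A_0S_{\tau_{p-1}}\cdots S_{\tau_1}A_0S_{\tau_0}v,\qquad 0\le p\le C,\quad e^{-CL}\le\tau_j\le e^{-L}.\tag{4}$$
For a *primal probe*, each $v$ is a state $x(1/4)$ for $\theta\equiv\mathbf 1$ and $\|u\|_{L^2}\le1$. For an *adjoint probe*, each $v$ has the form $S_tc_i$ with $0\le t\le1/4$.

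We have $\|S_{\tau'}A_0S_\tau\|\le(\tau\tau')^{-1/2}$ and $\|S_\tau\|_{X\to C^P}\le C_P\tau^{-(P+1)/2}$. Hence every probe satisfies
$$\|\psi\|_{C^P}\le C_Pe^{C(P+1)L}\quad\text{for all }P,\tag{5}$$
where $C$ is independent of $P$ and the constants are uniform in the shape. We call functions with this property *tame*.

**Lemma 5** (Rank bound). *Let $\psi_1,\dots,\psi_n$ be primal probes and $\psi'_1,\dots,\psi'_n$ adjoint probes. If $H=[\langle\psi_j,\psi_l'\rangle]$ is moderately invertible, then $k(e^{-CL})\ge n$ for some $C$.*

*Proof.* Fix an even $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\int\chi=1$. For $h\le\min(\tau,\tau')/2$, let $U_\lambda$ be the propagator on $[-\tau,\tau']$ for the background conductivity $1+\lambda\chi(t/h)$. It is a holomorphic family of contractions for complex $|\lambda|<1$. Its derivative at zero is $-\int\chi(t/h)S_{\tau'-t}A_0S_{\tau+t}\,dt$. For $\lambda=h^{r+2}$ it follows that
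$$\Big\|\frac{U_0-U_\lambda}{\lambda h}-S_{\tau'}A_0S_\tau\Big\|\le\frac{Ch}{\min(\tau,\tau')^2},\qquad\|\lambda\chi(\cdot/h)\|_{C^r}\le Ch^2.$$
Split the inner times in (4) into halves, and replace every factor $S_{\tau'}A_0S_\tau$ by this difference quotient. For $h=e^{-\alpha L}$ with $\alpha$ large, the resulting matrix $\tilde H$ is still moderately invertible.

Each primal probe has become a moderate combination of actual states $x$. Each such state is produced by a control of norm at most one and a piece of a schedule of length at most $1/2$. Each adjoint probe has become a moderate combination of actual adjoint states $\varphi_i(t_*)$, produced by a schedule on $[t_*,1]$ with $t_*\ge1/2$.

For any such pair, shift the primal piece so that it ends at $t_*$, join the two schedules and extend by $\mathbf 1$. The result lies in $\mathcal P^{r,\delta}$. For a model of order $k$ and accuracy $\varepsilon$, equation (1) and Lemma 1 give
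$$\langle x,\varphi_i(t_*)\rangle=\Big(\int_0^{t_*}u(t)\,\hat b^\top\hat\Psi(t,t_*)\,dt\Big)\hat\varphi_i(t_*)+O(\varepsilon),$$
where $\hat\Psi$ is the reduced adjoint propagator. The row vector depends only on the primal piece, because $\hat A$ has no explicit time dependence. The column vector depends only on the adjoint piece.

Hence $\tilde H$ is within $e^{C'L}\varepsilon$ of a matrix of rank at most $k$. For $\varepsilon=e^{-CL}$ with $C$ large, this forces $k\ge n$. ∎

### 4.2 Boundary layers and the flux rank

For a probe $\psi$, integration by parts gives
$$A_0\psi=-(\partial_{\mathbf n}\psi)\,\delta_\Gamma-1_{\Omega_0}\Delta\psi,\tag{6}$$
where $\delta_\Gamma$ is arclength measure. A pulse therefore deposits heat on the interface.

At short times the interface can be replaced by its tangent. Let $\gamma$ parametrize a cookie boundary by arclength, with period $\ell$. For $\ell$-periodic $h$ and $w$ and $j=0,1,2$, we have
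$$\begin{aligned}\int_0^\ell\nabla^jG_\tau(\gamma(s)-\gamma(s'))\,h(s')w(s')\,ds'={}&h(s)\int_{\mathbb R}\nabla^jG_\tau\big((s-s')\gamma'(s)\big)w(s')\,ds'\\&+O\big(\tau^{-j/2}\|h\|_{C^1}\|w\|_\infty\big).\end{aligned}\tag{7}$$
This follows from the mean value theorem, using $\gamma(s)-\gamma(s')=(s-s')\gamma'(s)+O(|s-s'|^2)$ and $|\nabla^jG_\tau(\xi)|\le C_j\tau^{-1-j/2}e^{-|\xi|^2/(8\tau)}$. Other cookies and reflected copies contribute terms that are exponentially small in $1/\tau$.

We say that the shape has *flux rank at least $n$* if there are $n$ primal and $n$ adjoint probes whose flux matrix
$$F=\Big[\int_\Gamma\partial_{\mathbf n}\psi_j\,\partial_{\mathbf n}\psi'_l\Big]_{j,l=1}^n$$
is moderately invertible.

**Lemma 6** (Each flux generates $L^2$ boundary layers). *If the flux rank is at least $n$, then $k(e^{-CL})\ge nL^2$ for some $C$.*

*Proof.* By (6), (7) and the contractivity of $S_\tau$ on $L^\infty$,
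$$\langle A_0\psi_j,S_\tau A_0\psi_l'\rangle=(4\pi\tau)^{-1/2}F_{jl}+O(e^{CL}),$$
uniformly for $0<\tau<1$. Put $\tau_*=e^{-\alpha L}$ with $\alpha\ge2$, and $t_a=e^{a/L}$ for $a=1,\dots,L^2$. For the probes $S_{\tau_*t_a}A_0\psi_j$ and $S_{\tau_*t_b}A_0\psi'_l$, the matrix in Lemma 5 is
$$H=(4\pi\tau_*)^{-1/2}\Big(T\otimes F+O\big(e^{CL}\tau_*^{1/2}\big)\Big),\qquad T_{ab}=(t_a+t_b)^{-1/2},$$
with $C$ independent of $\alpha$. It suffices to show that $T$ is moderately invertible and then to choose $\alpha$ large.

We have $T_{ab}=(t_at_b)^{-1/4}\phi((a-b)/L)$ with $\phi(x)=(2\cosh(x/2))^{-1/2}$. Euler's beta integral and Stirling's formula give
$$\hat\phi(\omega)=\mathrm B(\tfrac14+i\omega,\tfrac14-i\omega)\ge ce^{-4|\omega|}.$$
Restricting the following integral to $|\omega|\le\pi L$ yields
$$\sum_{a,b}x_a\bar x_b\,\phi\Big(\frac{a-b}L\Big)=\frac1{2\pi}\int_{\mathbb R}\hat\phi(\omega)\Big|\sum_ax_ae^{i\omega a/L}\Big|^2d\omega\ge ce^{-4\pi L}|x|^2.\qquad∎$$

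### 4.3 Circular cookies

We need explicit primal probes. Put
$$v_0=1-\xi_1,\qquad v_m=\sinh(m(1-\xi_1))/m\quad(m\ge1).$$
For $\theta\equiv\mathbf 1$ the state equation is one-dimensional, and $e^{m^2(t-1/4)}v_m$ solves it on $[0,1/4]$ with a control bounded by $\cosh m$. By [20], any initial value in $L^2(0,1)$ can be steered to zero in time $1/4$, by a control whose $L^2$ norm is at most a constant times the norm of that value. Subtracting such a trajectory shows that $v_m$ is reached from zero with $\|u\|_{L^2}\le Ce^m$. Hence $S_\tau v_m$ is a primal probe for $m\le CL$ and $\tau$ as in (4), whatever the shape.

**Lemma 7** (Flux rank of the benchmark). *The shape $f\equiv0.1$ has flux rank at least $L$.*

*Proof. Step 1: A nearly orthogonal system.* For $j=1,\dots,L$ put $z_j=1000L+200\pi ij$, so that $\operatorname{Re}z_j^2\ge L^2$. Let $\mathsf K_0,\mathsf K_1,\mathsf I_1$ be the modified Bessel functions, and define
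$$\Psi_j(\xi)=z_j^{-1/2}\sum_{\xi'}\pm\mathsf K_0(z_j|\xi-\xi'|).$$
The sum runs over the center $\xi^{(2)}$ and its reflected copies, with the signs given by the reflections. For a bounded function $e$ of $\xi_1$, set
$$\mathcal F_j(e)=\int_\Gamma e(\xi_1)\,\mathbf n_1\,\partial_{\mathbf n}\Psi_j.$$

On $\partial\Omega_1$, the distance $\rho=|\xi-\xi^{(2)}|$ satisfies $\rho^2=0.17-0.08\cos\phi$, so it is a monotone function of $\xi_1$. Let $J$ be the interval of values of $\xi_1$ with $0.31\le\rho\le0.32$. There $0.84<\cos\phi<0.93$, so $\mathbf n_1$, $\partial_{\mathbf n}\rho$ and $d\rho/d\phi$ do not vanish.

The part of $\Gamma$ over $J$ consists of two symmetric arcs of $\partial\Omega_1$ and two arcs of $\partial\Omega_4$. Apart from the term $\xi'=\xi^{(2)}$ on $\partial\Omega_1$, all distances $|\xi-\xi'|$ there exceed $0.46$. We have $\mathsf K_0'=-\mathsf K_1$ and $\mathsf K_1(z)=\sqrt{\pi/(2z)}\,e^{-z}(1+O(1/|z|))$. For $e$ supported in $J$ this gives
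$$\mathcal F_j(e)=\int_{0.31}^{0.32}e\,a(\rho)\,e^{-z_j\rho}\,(1+r_j(\rho))\,d\rho,\qquad|r_j|\le C/L,$$
with a fixed continuous function $a$ without zeros.

Take $e_l=100\,e^{z_l\rho}/a(\rho)$ on $J$ and $e_l=0$ elsewhere. The functions $10e^{200\pi il\rho}$ are orthonormal on $[0.31,0.32]$. By Bessel's inequality, each row of $[\mathcal F_j(e_l)]-I$ has Euclidean norm $O(1/L)$. Hence $[\mathcal F_j(e_l)]=I+o(1)$ in operator norm.

*Step 2: Reachable test functions.* On each circle, $\mathbf n_1\partial_{\mathbf n}\Psi_j$ is holomorphic and uniformly bounded in a fixed complex strip of angles, because $|\arg z_j|<\pi/4$. On the two left circles, $e_l$ is a moderate even function of $\phi$. Replacing it there by its Fourier partial sum of degree $C'L$, with $C'$ large, changes $\mathcal F_j(e_l)$ by $O(e^{-L})$. This partial sum is a polynomial $p_l$ in $\xi_1$.

Consider the function equal to $p_l$ on $[0.2,0.4]$ and to zero on $[0.6,0.8]$. In the variable $\cosh(1-\xi_1)$, it is holomorphic and moderate on a fixed neighborhood of two disjoint intervals. By the Bernstein–Walsh theorem [21], polynomials of degree $d$ approximate it on these intervals with error at most $Ce^{-cd}$ times its supremum on that neighborhood. A degree $O(L)$ thus gives error $e^{-L}$.

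A polynomial of degree $O(L)$ that is moderate on a fixed interval has moderate Chebyshev coefficients. We obtain functions
$$\pi_l=\sum_{m\le CL}\alpha_{lm}\cosh(m(1-\xi_1))$$
with moderate $\alpha_{lm}$ and $[\mathcal F_j(\pi_l)]=I+o(1)$.

*Step 3: The probes.* Let $\tau=e^{-\alpha L}$. The primal probes $\psi_l=-\sum_m\alpha_{lm}S_\tau v_m$ satisfy $\partial_{\mathbf n}\psi_l=\pi_l\mathbf n_1+O(e^{CL}\tau^{1/2})$ on $\Gamma$.

The mean value formula for $z^2-\Delta$ gives, on $\Omega\setminus\Omega_2$,
$$\Psi_j=\beta_j\int_0^\infty e^{-z_j^2t}S_tc_2\,dt,\qquad\beta_j=\frac{10\,|\Omega_2|\,z_j^{1/2}}{\mathsf I_1(z_j/10)}=O(1).$$
We have $\|\nabla S_tc_2\|_\infty\le Ct^{-1/2}$ and $\|\nabla(S_{t+\tau}-S_t)c_2\|_\infty\le C\min(t^{-1/2},\tau t^{-3/2})$. Truncating the integral at $t=1/4$ and applying $S_\tau$ therefore changes its gradient by $O(\tau^{1/2}+e^{-L^2/4})$. A sufficiently fine Riemann sum of the result is an adjoint probe with the same error bound. For large $\alpha$, the flux matrix of these probes is $I+o(1)$. ∎

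**Theorem 2** (Sharp order for the benchmark). *Let $f\equiv0.1$, $K\ge2$, $r\in\mathbb N$ and $0<\delta\le1/2$. There are $c,C>0$ such that for every set $\mathcal P^{r,\delta}\subset\mathcal P\subset\mathcal P_K$ and all sufficiently small $\varepsilon$,*
$$c\log^3(1/\varepsilon)\le k(\varepsilon;f,\mathcal P)\le C\log^3(1/\varepsilon).$$

*Proof.* Lemmas 6 and 7 give $k(e^{-CL})\ge L^3$ for all large $L$, and $k$ is monotone in $\varepsilon$ and $\mathcal P$. The upper bound is Theorem 1. ∎

**Remark 1** (Origin of the three logarithms). One factor counts the tangential modes, one the thicknesses of the boundary layers, and one the normal profiles at each thickness. By Lemma 4, time variation is responsible for at least one of them.

### 4.4 Generic smooth cookies

For analytic shapes, Theorem 1 and Lemma 6 limit the flux rank to $O(L)$. We now show that tiny ripples on the interface multiply the flux rank by $L$, and that this step can be repeated.

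Assume that $f$ is tame in the sense of (5). By the chain rule, tameness is preserved under products, compositions and inversion of maps whose derivative is bounded away from zero. In particular, $\gamma$ and $\mathbf n$ are tame. For $\alpha\ge1$ and $\alpha'\ge2\alpha+1$, put
$$\omega=\frac{2\pi}\ell\lceil e^{\alpha L}\rceil,\quad\eta=e^{-\alpha'L},\quad w(s)=\eta\sum_{b=1}^{2L}\cos(b\omega s),\quad\tau_a=\frac a{(L\omega)^2}\quad(a=1,\dots,2L).$$
Then $\eta\le\tau_a\le\omega^{-2}$. We replace each cookie boundary by $\tilde\gamma=\gamma+w\mathbf n$ and mark the new objects with a tilde. By the implicit function theorem, the new boundaries come from a tame shape $\tilde f$. For given $M$ and $\alpha$, we have $\|\tilde f-f\|_{C^M}\to0$ once $\alpha'$ is large enough.

**Lemma 8** (Flux through a rippled interface). *Let $f$ be tame, and let $\psi$ be a probe for $f$ or $\tilde f$. There are functions $T_p\psi$ on $\Gamma$, independent of $\tau$, such that for every $P$ and $\tau\in\{\tau_1,\dots,\tau_{2L}\}$,*
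$$\begin{aligned}(\partial_{\tilde{\mathbf n}}S_\tau\tilde A_0\psi)\circ\tilde\gamma={}&\sum_{p<P}\tau^{p/2-1}T_p\psi+\lambda_\tau\,\partial_{\mathbf n}\psi\,\big(w-e^{\tau\partial_s^2}w\big)\\&+O\big(e^{C_1L}\eta\tau^{-1}+C_Pe^{C_1(P+1)L}\tau^{P/2-1}\big),\end{aligned}$$
*where $\lambda_\tau=(2\tau)^{-1}(4\pi\tau)^{-1/2}$. The constant $C_1$ depends on the constants in (5) for $f$ and $\psi$, but not on $\alpha$, $\alpha'$ or $P$.*

*Proof.* See Appendix A. ∎

The sum in this expansion is the response of the old interface. It may be far larger than the ripple term, but it has low rank as a function of $\tau$.

**Lemma 9** (Multiplication of the flux rank). *Let $M\ge3$, and let $f$ be tame with flux rank at least $n$. Then there is a tame shape $\tilde f$ with $\|\tilde f-f\|_{C^M}\to0$ and flux rank at least $nL$.*

*Proof. Step 1: Transfer of the probes.* Evaluate the expressions (4) for the given probes with $\tilde A_0$ and $\tilde c_i$ in place of $A_0$ and $c_i$. The old and new cookies differ by a set of area $O(L\eta)$. Hence
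$$\|S_{\tau'}(\tilde A_0-A_0)S_\tau\|\le\frac{CL\eta}{\tau\tau'},\qquad\|\tilde c_i-c_i\|\le C(L\eta)^{1/2},$$
and the probes change by $O(e^{CL}\eta^{1/2})$ in $C^1$. Call the new probes $\psi_j,\psi_l'$, and let $F$ be their flux matrix on the old interface $\Gamma$. For large $\alpha'$, this matrix is moderately invertible. The bound on its inverse and the bounds (5) for these probes are independent of $\alpha$ and $\alpha'$.

*Step 2: A Vandermonde matrix.* Put $x_b=e^{-b^2/L^2}$ and $D=[1-x_b^a]_{a,b=1}^{2L}$. Then
$$w-e^{\tau_a\partial_s^2}w=\eta\sum_bD_{ab}\cos(b\omega s).$$
The matrix $-D$ is the Schur complement of the first entry in $[x_b^a]_{a,b=0}^{2L}$. The entries of its inverse are therefore coefficients of the Lagrange polynomials for the nodes $x_0,\dots,x_{2L}$. Their numerators have coefficients bounded by $4^L$, and their denominators satisfy
$$\prod_{b'\ne b}|x_b-x_{b'}|\ge\prod_{b'\neq b}\frac{(b-b')^2}{e^4L^2}\ge e^{-8L}\frac{(L!)^4}{L^{4L}}\ge e^{-12L}.$$
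Thus $D$ is moderately invertible, with an absolute constant.

*Step 3: The new flux matrix.* Consider the $2nL$ primal probes $(\eta\lambda_{\tau_a})^{-1}S_{\tau_a}\tilde A_0\psi_j$ and the corresponding adjoint probes. By Lemma 8, the primal fluxes through $\tilde\Gamma$ equal
$$\partial_{\mathbf n}\psi_j\sum_bD_{ab}\cos(b\omega s)+O\Big(\frac{e^{C_1L}}\omega+\frac{C_P}\eta\Big(\frac{e^{C_1L}}\omega\Big)^{P+1}\Big),$$
up to elements of the space $\operatorname{span}\{T_p\psi_j:p<P,\ j\le n\}$. The same holds on the adjoint side. If $\alpha>C_1$, then for any $\alpha'$ we can fix $P$, independent of $L$, so that the second error term is $O(1/\omega)$.

One integration by parts gives
$$\int_\Gamma\partial_{\mathbf n}\psi_j\,\partial_{\mathbf n}\psi_l'\cos(b\omega s)\cos(b'\omega s)\,ds=\tfrac12\delta_{bb'}F_{jl}+O(e^{CL}/\omega).$$
Moreover, $|\tilde\gamma'|=1+O(L^2/\omega)$. The new flux matrix is therefore
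$$\tilde F=\tfrac12(DD^\top)\otimes F+O(e^{C_2L}/\omega)+F_{\rm low},\qquad\operatorname{rank}F_{\rm low}\le2Pn,$$
where $C_2$ does not depend on $\alpha$, $\alpha'$ or $P$.

First choose $\alpha>C_1$ so large that the error is negligible compared with the smallest singular value of the first term. Next choose $\alpha'$ large enough for Step 1 and for $\|\tilde f-f\|_{C^M}\to0$. Finally choose $P$. Then $\tilde F$ has at least $2nL-2Pn\ge nL$ singular values above $e^{-CL}$. Combining the probes according to the corresponding singular vectors proves the claim. ∎

**Theorem 3** (No polylogarithmic order for generic smooth shapes). *Let $r\in\mathbb N$ and $0<\delta\le1/2$. For all $f$ in a dense $G_\delta$ subset of $\mathcal S$,*
$$\limsup_{\varepsilon\to0}\frac{k(\varepsilon;f,\mathcal P^{r,\delta})}{\log^m(1/\varepsilon)}=\infty\qquad\text{for every }m\in\mathbb N.$$

*Proof.* We first show that every fixed $f_*\in\mathcal S$ has flux rank at least one. Let $\tau=e^{-L}$. Since $\nabla c_2=-|\Omega_2|^{-1}\mathbf n\,\delta_{\partial\Omega_2}$, formula (7) gives
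$$-(4\pi\tau)^{1/2}|\Omega_2|\int_\Gamma\partial_{\mathbf n}S_\tau v_1\,\partial_{\mathbf n}S_\tau c_2\longrightarrow\int_{\partial\Omega_2}\partial_{\mathbf n}v_1=\int_{\Omega_2}v_1>0.$$

Let $O_m$ be the set of shapes with $k(\varepsilon)>\log^m(1/\varepsilon)$ for some $\varepsilon<1/m$. Given $f_*$ and $M\ge3$, apply Lemma 9 a total of $m$ times. This gives shapes $f_L\to f_*$ in $C^M$ with flux rank at least $L^m$.

For fixed $L$ and fixed expressions (4), the flux matrix depends continuously on the shape. Choose an open neighborhood $U_L$ of $f_L$, of diameter at most $1/L$ in $C^3$, on which the norm of its inverse at most doubles. By Lemma 6, every sequence $f_L'\in U_L$ satisfies $k(e^{-CL})\ge L^{m+2}$, and so lies in $O_m$ for large $L$. Since the sequence is arbitrary, $U_L\subset O_m$ for large $L$.

The interior of every $O_m$ is thus dense, and Baire's theorem proves the claim. ∎

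## 5 Unbounded contrast

Lemma 2 does not use a bound on the contrast. For an analytic shape, the set of all adjoint states $\varphi_i(t)$ with $\theta\in\mathcal P_\infty$ therefore has Kolmogorov widths $d_n\le Ce^{-cn^{1/3}}$ in $X$. This is the norm in which the trajectories are compressed in [1]. Nevertheless, the bound on the contrast cannot be removed from Theorem 1.

**Theorem 4** (Compressible states without an accurate reduced model). *For every $f\in\mathcal S$ there is $\varepsilon_0>0$ such that no parameter-separable reduced model, of any finite order, has accuracy $\varepsilon_0$ on $\mathcal P_\infty$. This remains true if only the background conductivity varies.*

*Proof.* Let $h=1/m$ and $\kappa=m^{-8}$ for a large integer $m$. Let $\theta=(q,1,1,1,1)$ have period $h$. In each period, $q=\kappa$ for the time $(1-\kappa)h$, and then $q=(1-\kappa+\kappa^2)/\kappa$ for the time $\kappa h$. The mean of $q$ is one.

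For a fixed model with affine $\hat A$, the propagator over a period is $I-h\hat A(\mathbf 1)+O(h^2)$, and over part of a period it is $I+O(h)$. As $m\to\infty$, the function $\hat g$ thus converges uniformly to its value $\hat g^{\mathbf 1}$ for $\theta\equiv\mathbf 1$.

The full system behaves differently. On each of the $2m$ subintervals, one side of the interface has conductivity times duration at most $\kappa$. Smooth the jump of $c_i$ in a layer of width $\sqrt\kappa$ on that side. This gives $v\in V$ with
$$\|v-c_i\|\le C\kappa^{1/4},\qquad t\langle A(\vartheta)v,v\rangle\le C\kappa^{1/2},$$
where $\vartheta$ is the current value of $\theta$ and $t$ is at most the length of the subinterval. Since $(1-e^{-x})^2\le x$, we obtain $\|e^{-tA(\vartheta)}c_i-c_i\|\le C\kappa^{1/4}$.

Summing over the subintervals gives $\|\varphi_i(t)-c_i\|\le C/m$. Near $\Gamma_{\rm in}$ the function $c_i$ vanishes, and $\nabla\varphi_i$ is bounded by (3). Hence $g\to0$ uniformly.

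For a model of accuracy $\varepsilon\le\varepsilon_1$, Lemma 1 now yields $\|\hat g^{\mathbf 1}\|_{L^2}\le C\varepsilon$ and then $\|g^{\mathbf 1}\|_{L^2}\le2C\varepsilon$. But $g^{\mathbf 1}\ne0$ by (1), because the positive state $v_0$ is reachable. ∎

**Remark 2** (Comparison with the stationary case). Fast alternation insulates the cookies, while a separable model sees only the averaged conductivity. This mechanism is absent from the stationary problems in [6], where contrast-independent Galerkin models exist.

## 6 Conclusion and outlook

In the two-stage approach of [1], the number of outputs bounds the size of the space for the final time adjoint states. We have shown that under time variation the size of the reduced dynamics depends on the regularity of the interfaces. At bounded contrast, the minimal order for the circular benchmark is proportional to $\log^3(1/\varepsilon)$, and measurable schedules need the same order as small smooth perturbations of a constant. For generic smooth cookies every polylogarithmic bound fails along a sequence of tolerances, although such a bound holds for constant conductivities.

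The results are asymptotic and concern the undiscretized equation, so they do not predict the basis sizes observed in [1]. We have not determined the exact growth for generic smooth shapes, the dependence on $K$, or whether every analytic shape requires order $\log^3(1/\varepsilon)$. It also remains open whether the greedy strategies of [1], driven by their error estimator, attain the order in Theorem 2.

## Appendix A: Proof of Lemma 8

In this proof, the symbol $O(\cdot)$ may hide a factor $e^{CL}$, with $C$ depending only on the tameness constants of $f$ and $\psi$. In this notation,
$$w=O(\eta),\qquad w'=O(\eta\tau^{-1/2}),\qquad\tilde{\mathbf n}-\mathbf n=O(\eta\tau^{-1/2}).$$
Since $\eta\le\tau$, errors of size $\eta^2\tau^{-2}$ are $O(\eta/\tau)$. Put $h=\partial_{\mathbf n}\psi$ and
$$\mathbf F=\nabla S_\tau A_0\psi=-\nabla^2G_\tau*(1_{\Omega_0}\nabla\psi),$$
and define $\tilde{\mathbf F}$ in the same way with $\tilde A_0$. Then $\nabla^j\mathbf F=O(\tau^{-1-j/2})$ for $j\le2$.

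For $\xi\perp\mathbf n$ we have $\mathbf n^\top\nabla^2G_\tau(\xi)=-(2\tau)^{-1}G_\tau(\xi)\mathbf n^\top$. Hence, for any bounded function $w$,
$$\mathbf n(s)^\top\int_{\mathbb R}\nabla^2G_\tau\big((s-s')\gamma'(s)\big)w(s')\,ds'=-\lambda_\tau\,(e^{\tau\partial_s^2}w)(s)\,\mathbf n(s)^\top.\tag{8}$$

*Step 1: Moving the evaluation point.* The volume term in (6) contributes $O(\tau^{-1/2})$ to $\mathbf F$ and $O(\tau^{-1})$ to $\nabla\mathbf F$. For the interface term, use (7) and (8) with the weight $1$ in place of $w$. For $j=1$ the integral over the tangent vanishes by symmetry. Thus, on $\Gamma$,
$$\mathbf F=O(\tau^{-1/2}),\qquad\mathbf n\cdot\partial_{\mathbf n}\mathbf F=\lambda_\tau h+O(\tau^{-1}).$$
Taylor's formula now gives
$$\tilde{\mathbf n}\cdot\mathbf F(\tilde\gamma)=\mathbf n\cdot\mathbf F(\gamma)+\lambda_\tau hw+O(\eta/\tau).\tag{9}$$

*Step 2: Moving the interface.* With $\xi'=\gamma(s')+\rho\mathbf n(s')$, and up to exponentially small terms,
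$$(\tilde{\mathbf F}-\mathbf F)(\tilde\gamma(s))=\int_0^\ell\int_0^{w(s')}\nabla^2G_\tau(\tilde\gamma(s)-\xi')\,\nabla\psi(\xi')\,(1+\varkappa(s')\rho)\,d\rho\,ds'.$$
This is $O(\eta\tau^{-3/2})$. Replacing $\tilde\gamma(s)$ by $\gamma(s)$, and $\rho$ by zero in the integrand, causes an error $O(\eta^2\tau^{-2})$. So does replacing $\tilde{\mathbf n}$ by $\mathbf n$ in the normal component. By (7) and (8),
$$\tilde{\mathbf n}\cdot(\tilde{\mathbf F}-\mathbf F)(\tilde\gamma)=-\lambda_\tau h\,e^{\tau\partial_s^2}w+O(\eta/\tau).\tag{10}$$

*Step 3: The response of the old interface.* Choose Cartesian coordinates centered at $\gamma(s)$, with second axis $\mathbf n$. In a disc of fixed radius, $\Omega_0=\{\xi_2>\phi(\xi_1)\}$, where $\phi$ is tame and $\phi(0)=0$. After a cutoff, $\phi$ is defined on $\mathbb R$ and has uniformly bounded derivative. Replacing $\Omega_0$ by this epigraph changes $\mathbf F(\gamma(s))$ by $O(e^{-c/\tau})$.

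With $\zeta=\sqrt\tau$, the substitution $\xi=(\zeta a,\phi(\zeta a)+\zeta b)$ then turns $\tau\,\mathbf n\cdot\mathbf F(\gamma(s))$ into
$$\mathcal I(\zeta)=-\int_{\mathbb R}\int_0^\infty\mathbf n^\top\nabla^2G_1\Big(a,\ b+a\int_0^1\phi'(\zeta at)\,dt\Big)\,\nabla\psi\big(\zeta a,\phi(\zeta a)+\zeta b\big)\,db\,da.$$
The integrand is smooth in $\zeta\in[0,1]$, and the argument of $G_1$ has length at least $c|(a,b)|$. By tameness and the chain rule, $|\mathcal I^{(P)}|\le C_Pe^{C(P+1)L}$. Taylor's formula at $\zeta=0$, with $T_p\psi(s)=\mathcal I^{(p)}(0)/p!$, expands $\mathbf n\cdot\mathbf F(\gamma)$ with the stated remainder. Adding (9) and (10) completes the proof. ∎

## Appendix B: Proof of Lemma 4

By Lemma 3, it suffices to approximate $v(t)=e^{-tA(\vartheta)}c_i$ in $L^2(0,1;X)$ to accuracy $Ce^{-cL}$.

*Arbitrary shapes.* Times $t<e^{-L}$ contribute $O(e^{-L/2})$. The map $\vartheta\mapsto e^{-A(\vartheta)}c_i$ is holomorphic and bounded on $\{\operatorname{Re}\vartheta_j>0\text{ for all }j\}$. The set of all $t\vartheta$ with $e^{-L}\le t\le1$ and $\vartheta\in[1/K,K]^5$ is covered by $O(L)$ polydiscs whose doubles lie in this domain. On each of them, the Taylor polynomial of degree $L$ has $O(L^5)$ coefficients and error $O(2^{-L})$. This gives dimension $O(L^6)$.

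*Discs.* Let $\mathcal D$ be the disc of radius $0.15$ about the center of a cookie, and let $v^l$ be the component of $v$ in $\mathcal D$ with angular frequency $l$. The region outside the four discs and the radial components $v^0$ need $O(L^2)$ functions, as in Lemma 2.

For $l\ne0$, the function $v^l$ solves the equation in $\mathcal D$ with zero initial value, and it extends by zero to negative times. By (3), on $\partial\mathcal D$ it satisfies
$$|v^l|\le Ce^{-c|l|},\qquad|\partial_t^pv^l|\le C^{p+1}(2p)!.$$
The maximum principle, applied after mollification in time, gives these bounds in all of $\mathcal D$. Hence only the frequencies $|l|\le L$ are needed. Moreover, $|\Delta^pv^l|\le C^{p+1}(2p)!$ both in the cookie and in the remaining annulus.

On either region, let $\mathcal G$ be the inverse of the Dirichlet Laplacian $-\Delta$ restricted to frequency $l$. Then
$$v^l=\sum_{p<L}\mathcal G^ph_p+\mathcal G^L(-\Delta)^Lv^l,$$
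where the $h_p$ are harmonic functions of frequency $l$. The sum lies in a fixed space of dimension at most $2L$.

The $m$-th eigenvalue of $\mathcal G$ is at most $Cm^{-2}$, uniformly in $l$. The distance of the last term from the span of the first $C'L$ eigenfunctions is therefore at most $C^{L+1}(2L)!\,(C'L)^{-2L}$, which is below $e^{-L}$ for large $C'$. Each nonzero frequency thus needs $O(L)$ functions, and the total is $O(L^2)$. ∎
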